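\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{Saturation recovery with two extra measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A frame does $\lambda$-saturation recovery if every vector in the unit ball is determined by its frame coefficients after they are clipped at $\pm\lambda$. For $n+1$ unit vectors in $\R^n$, the least possible $\lambda$ is known and is attained by a regular simplex. We find the exact threshold for $n+2$ unit vectors when $n\geq12$ is even and when $n$ is odd and sufficiently large. In the even case it is $\sqrt{(n+2)/(3n+2)}$, and in the odd case it is given by the root of an explicit quartic. In these dimensions the optimal $2$-fold packing of $n+2$ lines is unique, but it does not itself do saturation recovery at the threshold. Consequently, no optimal frame exists. For even $n\geq12$, the best stability constant grows like the reciprocal of the distance to the threshold.
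\end{abstract}

\maketitle

\section{Introduction}

A sensor whose input leaves its range reports only the endpoint which was passed. Redundant measurements can make up for this loss, and a basic design question is how small a range one can afford with a given number of sensors. Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR} formulated this question in terms of frames and answered it when there is one more sensor than the dimension. In this paper we consider two more.

Let $X=(x_j)_{j=1}^m$ be a frame for $\R^n$, that is, a spanning family. For $\lambda>0$ put $\phi_\lambda(t)=\max(-\lambda,\min(t,\lambda))$. The frame does {\em $\lambda$-saturation recovery} if $x\mapsto(\phi_\lambda(\ip{x}{x_j}))_{j=1}^m$ is one-to-one on the closed unit ball $B_{\R^n}$. The recovery is {\em $C$-stable} if the inverse map is $C$-Lipschitz for the Euclidean norms. The {\em critical saturation level} $\lambda_c(X)$ is the infimum of the levels at which $X$ does saturation recovery, and we write
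\[
\lambda(m,n)=\inf\{\lambda_c(X): X\text{ is a frame of $m$ unit vectors for }\R^n\}.
\]
Problem 3.2 of \cite{AFGJR} asks for the smallest level which $m$ unit vectors can achieve, and Problem 3.1 asks for the smallest $m$ which achieves a given level. It is shown there that these are questions about $(m-n)$-fold packings in projective space. When $m=n+1$ the packings are ordinary ones, and the Welch bound gives $\lambda(n+1,n)^2=(n+1)/(2n)$. For $m\geq n+2$ the problems were left open. Later, Freeman and Haider \cite{FH} estimated the stability constant of a given frame, and Abdalla, Freeman, Ramos, and Taylor \cite{AFRT} found the order of the stability constant for random frames.

In Section \ref{S:triples} we determine what a $2$-fold packing requires of triples of vectors. We use this in Section \ref{S:even} to prove that
\[
\lambda(n+2,n)^2\geq\frac{n+2}{3n+2}\qquad\text{for all }n\geq12,
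\]
with equality exactly when $n$ is even. The only optimal packing then comes from two orthogonal regular simplices. In Section \ref{S:odd} we determine $\lambda(n+2,n)$ for all sufficiently large odd $n$. The optimal packing is again unique. It consists of one axis together with two simplices which are tilted slightly toward it.

Neither configuration is full spark, and both fail to do saturation recovery at the optimal level. We deduce in Section \ref{S:stab} that in these dimensions the smallest level requested in \cite[Problem 3.2]{AFGJR} does not exist: the achievable levels form an open interval. For fixed even $n\geq12$, we also prove that the best stability constant at level $\lambda(n+2,n)+\delta$ has order $1/\delta$ as $\delta\to0^+$. Section \ref{S:three} shows that with $n+3$ vectors and $n$ large, no tight frame gives an optimal packing.

The closest earlier work on packings is that of Bukh and Cox \cite{BC}. They proved that $n+2$ unit vectors in $\R^n$ have coherence at least $3/(2n+1)$, which is sharp when $n\equiv1\pmod 3$. We take from them the idea of working with the small kernel of the Gram matrix. Their extremal frames are equiangular, so they differ from ours. For ordinary packings of $n+2$ lines in small dimensions, see \cite{MP}. Multiple packings of spherical caps, where antipodal points are not identified, go back to Blachman and Few \cite{BF}; see also \cite{ZV}. Our use of a pair with maximal determinant is the device behind Auerbach's lemma.

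\section{Double packings and triples of vectors}\label{S:triples}

For a family $X=(x_j)_{j=1}^m$ of $m>n$ unit vectors in $\R^n$, let
\[
\Lambda(X)=\max_{x\in B_{\R^n}}\ \max_{|S|=m-n+1}\ \min_{j\in S}|\ip{x}{x_j}|.
\]
For $0<\lambda<1$, the inequality $\Lambda(X)\leq\lambda$ says that the open balls of radius $\arccos\lambda$ about the lines $\R x_j$ cover no point of projective space more than $m-n$ times. We call two families {\em equivalent} if they differ by an orthogonal map, a reordering, and changes of sign.

By \cite[Theorem 2.1]{AFGJR}, a frame does $\lambda$-saturation recovery if and only if, for every $x\in B_{\R^n}$, the vectors $x_j$ with $|\ip{x}{x_j}|\leq\lambda$ span $\R^n$. Thus recovery requires $\Lambda(X)\leq\lambda$. This condition is also sufficient if $X$ is {\em full spark}, meaning that any $n$ of its vectors form a basis. As $\Lambda$ is Lipschitz and full spark frames are dense,
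\begin{equation}\label{E:min}
\lambda(m,n)=\min_X\Lambda(X).
\end{equation}

Let $M(a,b,b')$ be the symmetric $3\times3$ matrix with unit diagonal and entries $a,b,b'$ in positions $(1,2),(1,3),(2,3)$. When it is positive definite, put
\[
F(a,b,b')=\one^TM(a,b,b')^{-1}\one .
\]
This function is symmetric in its three variables. Near the origin it is smooth, and
\begin{equation}\label{E:taylor}
F(a,b,b')=3-2(a+b+b')+O(a^2+b^2+b'^2).
\end{equation}
For $|a|<1$ we use the notation
\begin{equation}\label{E:coord}
A=\frac{1+a}2,\quad B=\frac{1-a}2,\quad \alpha=\frac{b+b'}{1+a},\quad \beta=\frac{b-b'}{1-a},\quad h^2=1-A\alpha^2-B\beta^2 .
\end{equation}
The matrix is positive definite exactly when $h^2>0$. It is then the Gram matrix of $e+e'$, $e-e'$, and $\alpha e+\beta e'+he''$, where $h>0$ and $e,e',e''$ are orthogonal with squared norms $A,B,1$. The vector $e/A+(1-\alpha)e''/h$ has inner product $1$ with all three, so its squared norm is $F$. That is,
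\begin{equation}\label{E:F}
F(a,b,b')=\frac1A+\frac{(1-\alpha)^2}{h^2}.
\end{equation}
In particular,
\begin{equation}\label{E:special}
F(a,t,t)=1+\frac{2(1-t)^2}{1+a-2t^2},\qquad
F(a,t,-t)=1+\frac2{1+a}+\frac{2t^2}{1-a-2t^2}.
\end{equation}

\begin{prop}\label{P:triple}
Let $y_1,y_2,y_3$ be unit vectors, let $M=M(a,b,b')$ be positive definite, and write $F=F(a,b,b')$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the Gram matrix of the $y_k$ is at least $M$ in every entry, then some unit vector $x$ has $\min_k\ip{x}{y_k}\geq F^{-1/2}$.
\item If the Gram matrix is $M$ and $M^{-1}\one$ has nonnegative entries, then every $x$ in the unit ball has $\min_k\ip{x}{y_k}\leq F^{-1/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
For a probability vector $w$, the Cauchy--Schwarz inequality gives $\|\sum w_ky_k\|^2\geq w^TMw\geq1/F$. For (a), normalize the point of least norm in the convex hull of the $y_k$. For (b), the probability vector $w=M^{-1}\one/F$ satisfies $\|\sum w_ky_k\|^2=1/F$.
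\end{proof}

Until the end of Section \ref{S:odd} we take $m=n+2$, write $g_{kl}=\ip{x_k}{x_l}$, and parametrize the level by
\begin{equation}\label{E:mu}
R=\lambda^{-2}=1+\frac2{1+\mu},\qquad\text{where}\quad\frac2n\leq\mu\leq\frac16 .
\end{equation}
If $\Lambda(X)\leq\lambda$, then Proposition \ref{P:triple} gives
\begin{equation}\label{E:adm}
F(a,b,b')\geq R
\end{equation}
whenever $M(a,b,b')$ is positive definite and is entrywise at most the Gram matrix of some triple $\pm x_i,\pm x_j,\pm x_l$ with distinct indices.

The lines in a double packing are not required to be far apart. We first show that at these levels they are nevertheless close to orthogonal.

\begin{prop}\label{P:coh}
Assume \eqref{E:mu} and $\Lambda(X)\leq\lambda$. Then $|g_{ij}|<\mu+2\mu^2\leq2/9$ for all $i\neq j$.
\end{prop}

\begin{proof}
Fix $i$, and let $N$ be the number of $l\neq i$ with $|g_{il}|>\mu$. We claim that $N<1+1/\mu$. Suppose not, and change signs so that these $N$ inner products are all at least some $\tau\in(\mu,1)$. The sum of the corresponding $N$ vectors has norm at least $N\tau$. Hence two of them have inner product at least
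\[
\frac{N\tau^2-1}{N-1}\geq\tau^2-\mu(1-\tau^2).
\]
This contradicts \eqref{E:adm}, because
\[
F\big(\tau^2-\mu(1-\tau^2),\tau,\tau\big)=1+\frac{2(1-\tau)}{(1+\tau)(1-\mu)}<R .
\]

Now suppose, after a change of sign, that $g_{ij}\geq a:=\mu+2\mu^2$. By the claim, fewer than $1/\mu\leq n/2$ of the other $n$ indices $l$ have $|g_{il}|>\mu$, and the same holds for $j$. So some $l\neq i,j$ has $|g_{il}|,|g_{jl}|\leq\mu$. Choose the sign of $x_l$ so that $g_{il}+g_{jl}\geq0$, and let $t=(g_{il}-g_{jl})/2$. Then $g_{il}\geq t$, $g_{jl}\geq-t$, and $|t|\leq\mu$. By \eqref{E:special},
\[
F(a,t,-t)-R\leq\frac{2\mu^2}{1-\mu-4\mu^2}-\frac{4\mu^2}{(1+\mu)(1+a)} .
\]
The right side is negative since $(1+\mu)(1+a)\leq\frac{77}{54}<\frac{78}{54}\leq2(1-\mu-4\mu^2)$. This again contradicts \eqref{E:adm}.
\end{proof}

The next estimate is the source of the sharp constants. For a fixed pair $i\neq j$ and each $l\neq i,j$, we write
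\begin{equation}\label{E:ab}
\alpha_l=\frac{g_{il}+g_{jl}}{1+g_{ij}},\qquad\beta_l=\frac{g_{il}-g_{jl}}{1-g_{ij}} .
\end{equation}

\begin{prop}\label{P:pair}
Assume \eqref{E:mu} and $\Lambda(X)\leq\lambda$. Let $i\neq j$, let $a=g_{ij}$, and with $A,B$ as in \eqref{E:coord} put
\[
u=\sqrt{1-\lambda^2/A},\quad w=\sqrt{1-\lambda^2/B},\quad z=uw,\quad
\alpha_*=\frac{1-z-2u^2}{1+z},\quad\beta_*=\frac{1-z-2w^2}{1+z}.
\]
Then $|\alpha_l|\leq\alpha_*$ and $|\beta_l|\leq\beta_*$ for all $l\neq i,j$. Furthermore,
\begin{equation}\label{E:harm}
\mu(\alpha_*+\beta_*)\geq2\alpha_*\beta_* .
\end{equation}
Equality holds in \eqref{E:harm} if and only if $a=0$, and in that case $\alpha_*=\beta_*=\mu$.
\end{prop}

\begin{proof}
We have $|a|\leq2/9$ and $\lambda^2\leq7/19$. Thus $A,B\geq7/18>\lambda^2$, so $0<u,w<1$, and
\begin{equation}\label{E:z}
z^2=1-\frac{\lambda^2(1-\lambda^2)}{AB}\geq1-\frac{84}{361}\cdot\frac{324}{77}=\frac{83}{3971}>\frac1{49}.
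\end{equation}
As $A=\lambda^2/(1-u^2)$ and $B=\lambda^2/(1-w^2)$ sum to $1$, we also have
\begin{equation}\label{E:R1}
R-1=\frac{1-z^2}{(1-u^2)(1-w^2)} .
\end{equation}

Fix $l$. By Proposition \ref{P:coh}, the Gram matrix of $x_i,x_j,x_l$ is positive definite and $|\alpha_l|,|\beta_l|<1$. Let $h>0$ be as in \eqref{E:coord}. Changing the sign of $x_l$ negates $\alpha_l$ and $\beta_l$, while changing the sign of $x_j$ exchanges $(A,\alpha_l)$ with $(B,\beta_l)$. Hence \eqref{E:F} and \eqref{E:adm} give
\begin{equation}\label{E:hb}
|\alpha_l|\leq1-hu/\lambda,\qquad|\beta_l|\leq1-hw/\lambda .
\end{equation}
Substituting these in the definition of $h^2$ yields $h^2\geq2h(Au+Bw)/\lambda-(R-2)h^2$. By \eqref{E:R1},
\[
h\geq\frac{2(Au+Bw)}{\lambda(R-1)}=\frac{2\lambda(u+w)}{1+z}.
\]
Putting this back into \eqref{E:hb} proves the bounds on $\alpha_l$ and $\beta_l$.

Since $R-1=2/(1+\mu)$, equation \eqref{E:R1} says that $2(u^2+w^2)=1+3z^2-\mu(1-z^2)$. Let $\gamma=1-3z-\mu(1+z)$. Substitution gives
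\begin{align*}
2(u-w)^2&=(1-z)\gamma,\\
\alpha_*+\beta_*&=1-3z+\mu(1-z)=2\mu+\gamma,\\
\alpha_*\beta_*&=\frac{\mu(1-z)^2-z(1-3z)}{1+z}=\mu^2+\frac{\gamma(\mu-z)}{1+z}.
\end{align*}
The first line shows that $\gamma\geq0$, with equality exactly when $a=0$. The other two give
\[
\mu(\alpha_*+\beta_*)-2\alpha_*\beta_*=\gamma\,\frac{(2+\mu)z-\mu}{1+z},
\]
and the last fraction is positive by \eqref{E:z}. If $a=0$, then $\alpha_*$ and $\beta_*$ are equal and sum to $2\mu$.
\end{proof}

\section{The optimal level in even dimensions}\label{S:even}

By a {\em regular simplex} in $\R^d$ we mean $d+1$ unit vectors with pairwise inner products $-1/d$. For even $n$, let $Y_n$ be the union of two regular simplices which lie in orthogonal subspaces of dimension $n/2$.

We will combine Proposition \ref{P:pair} with the linear relations among the vectors. Any $n+2$ vectors in $\R^n$ satisfy two independent relations. Hence there are $v_1,\dots,v_m$ spanning $\R^2$ such that
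\begin{equation}\label{E:ker}
\sum_{l=1}^m g_{kl}v_l=0\qquad\text{for all }k.
\end{equation}
Whenever we change the sign of $x_l$, we change that of $v_l$ as well. Scale so that $\max_{k,l}|\det(v_k,v_l)|=1$, and call a pair of indices {\em maximal} if it attains this maximum. Given a maximal pair $(i,j)$, write
\[
v_l=p_lv_i+q_lv_j=f_l(v_i+v_j)+f'_l(v_i-v_j).
\]
Then $|p_l|=|\det(v_l,v_j)|$ and $|q_l|=|\det(v_i,v_l)|$, so
\begin{equation}\label{E:box}
|f_l|+|f'_l|=\max(|p_l|,|q_l|)\leq1 .
\end{equation}
Adding and subtracting the equations \eqref{E:ker} for $k=i$ and $k=j$ gives, when $|g_{ij}|<1$,
\begin{equation}\label{E:four}
\sum_{l\neq i,j}\alpha_lf_l=\sum_{l\neq i,j}\beta_lf'_l=-1,\qquad
\sum_{l\neq i,j}\alpha_lf'_l=\sum_{l\neq i,j}\beta_lf_l=0 .
\end{equation}
Under the hypotheses of Proposition \ref{P:pair}, it follows that $\alpha_*,\beta_*>0$ and
\begin{equation}\label{E:chain}
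n\ \geq\ \sum_{l\neq i,j}\big(|f_l|+|f'_l|\big)\ \geq\ \frac1{\alpha_*}+\frac1{\beta_*}\ \geq\ \frac2\mu .
\end{equation}

\begin{thm}\label{T:even}
Let $n\geq12$. Every family $X$ of $n+2$ unit vectors in $\R^n$ satisfies
\[
\Lambda(X)^2\geq\frac{n+2}{3n+2}.
\]
Equality holds if and only if $n$ is even and $X$ is equivalent to $Y_n$. In particular, $\lambda(n+2,n)^2=(n+2)/(3n+2)$ for all even $n\geq12$.
\end{thm}

\begin{proof}
Take $\mu=2/n$, so that $\lambda^2=(1+\mu)/(3+\mu)=(n+2)/(3n+2)$.

We first show that $\Lambda(Y_n)=\lambda$ for even $n$. Up to order, the inner products in a signed triple from $Y_n$ are $(\pm\mu,0,0)$, $(-\mu,-\mu,-\mu)$, or $(\mu,\mu,-\mu)$. In each case we may label the triple so that $\ip{y_1}{y_2}\leq\mu$ and $\ip{y_1+y_2}{y_3}\leq0$. Then
\[
\Big\|\frac{y_1+y_2+(1+\mu)y_3}{3+\mu}\Big\|^2\leq\frac{2(1+\mu)+(1+\mu)^2}{(3+\mu)^2}=\lambda^2,
\]
so $\Lambda(Y_n)\leq\lambda$. Equality follows from Proposition \ref{P:triple}(a), as $F(\mu,0,0)=R$.

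It remains to prove that $\Lambda(X)\leq\lambda$ forces $n$ to be even and $X$ to be equivalent to $Y_n$. For every maximal pair $(i,j)$, equality holds throughout \eqref{E:chain}. Thus $g_{ij}=0$, and for all $l\neq i,j$ we have
\begin{equation}\label{E:eq}
|f_l|+|f'_l|=1,\qquad\alpha_lf_l=-\mu|f_l|,\qquad\beta_lf'_l=-\mu|f'_l| .
\end{equation}
In particular, $g_{il}$ and $g_{jl}$ are not both zero.

Fix a maximal pair $(i,j)$, and let $I=\{k:|p_k|=1\}$ and $J=\{l:|q_l|=1\}$. These sets cover all indices, with $i\in I\setminus J$ and $j\in J\setminus I$. If $k\in I$, then $(k,j)$ is maximal, so $g_{jk}=0$. Likewise $g_{il}=0$ for $l\in J$. Hence $I$ and $J$ are disjoint. Change signs so that $p_k=1$ on $I$ and $q_l=1$ on $J$.

For $k\in I\setminus\{i\}$ we have $f_k=(1+q_k)/2>0$, so \eqref{E:eq} gives $g_{ik}=\alpha_k=-\mu$. Row $i$ of \eqref{E:ker} now reads $v_i=\mu\sum_{k\in I\setminus\{i\}}v_k$. Therefore $|I|=n/2+1$ and $\sum_{k\in I}q_k=0$. In particular, $n$ is even and $|J|=|I|$.

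For $k\in I$ and $l\in J$ we have $|1-q_kp_l|=|\det(v_k,v_l)|\leq1$, so $q_kp_l\geq0$. The sum of these products over $k\in I$ is zero, so they all vanish. Thus every pair in $I\times J$ is maximal, and $g_{kl}=0$ on $I\times J$. Finally, for any $k\in I$ the maximal pair $(k,j)$ gives the same numbers $p_l$ as $(i,j)$. The previous paragraph, applied to this pair, shows that $g_{kk'}=-\mu$ for all $k'\in I\setminus\{k\}$. The same holds in $J$, so $X$ has the Gram matrix of $Y_n$.
\end{proof}

Some restriction on $n$ is needed in Theorem \ref{T:even}. Let $e_0,\dots,e_3$ be an orthonormal basis of $\R^4$ and consider the six vectors $(e_0\pm\sqrt6\,e_k)/\sqrt7$ for $k=1,2,3$. Every signed triple either has all its inner products equal to $1/7$, or contains a pair with inner product at most $-1/7$. It follows that $\Lambda^2=3/7$. This is the value in the theorem, but the family is not equivalent to $Y_4$.

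\section{The optimal level in odd dimensions}\label{S:odd}

Let $n=2d+1\geq5$, and let $c=c_n$ be the solution in $(0,1)$ of
\begin{equation}\label{E:c}
(1-c)^2=\frac d{d+1}+\frac{dc^4}{d-1+2dc^2}.
\end{equation}
There is exactly one, since the left side decreases from $1$ to $0$ and the right side increases from $d/(d+1)$. Fix a unit vector $e\in\R^n$ and place a copy of $Y_{n-1}$ in $e^\perp$. Let $Z_n$ consist of $e$ and the $n+1$ vectors
\[
ce+\sqrt{1-c^2}\,y,\qquad y\in Y_{n-1}.
\]
The inner products in $Z_n$ are $c$ between $e$ and the other vectors, $c^2$ between the two simplices, and $-r$ within a simplex, where $r=(1-c^2)/d-c^2$.

\begin{thm}\label{T:odd}
For all sufficiently large odd $n$,
\[
\lambda(n+2,n)^2=\frac{1+c_n}{3-c_n}=\frac{2n+3}{6n+1}+O(n^{-3}).
\]
A family $X$ of $n+2$ unit vectors in $\R^n$ has $\Lambda(X)=\lambda(n+2,n)$ if and only if it is equivalent to $Z_n$.
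\end{thm}

\begin{proof}
Take $\mu=2c/(1-c)$, so that $R=(3-c)/(1+c)$. Equation \eqref{E:c} gives first $c=O(1/n)$ and then $c=1-\sqrt{(n-1)/(n+1)}+O(n^{-4})$. Hence
\begin{equation}\label{E:asy}
c=\frac1n-\frac1{2n^2}+O(n^{-3}),\qquad r=\frac2n+O(n^{-2}),\qquad\frac2\mu=n-\frac12+O(n^{-1}).
\end{equation}
This gives the stated expansion, and shows that \eqref{E:mu} holds for large $n$. We have $1+r=(1-c^2)(d+1)/d$ and $1-r-2c^4=(1-c^2)(d-1+2dc^2)/d$. Thus \eqref{E:special} and \eqref{E:c} give
\begin{equation}\label{E:active}
F(c^2,c,c)=R=F(r,c^2,-c^2).
\end{equation}

We first check that $\Lambda(Z_n)=\lambda$. By \eqref{E:taylor} and \eqref{E:asy}, a signed triple from $Z_n$ has $F\geq3-O(n^{-2})>R$ unless its inner products are, up to order,
\[
(c^2,c,c),\qquad(r,c^2,-c^2),\qquad(r,c,-c),\qquad\text{or}\qquad(r,r,-r).
\]
The first two have $F=R$. The last two have $F>R$, since $F(r,t,-t)$ increases with $|t|$. For large $n$ both parts of Proposition \ref{P:triple} apply to all these triples, so $\Lambda(Z_n)=\lambda$.

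Now let $X$ be any family with $\Lambda(X)\leq\lambda$. We show in three steps that it is equivalent to $Z_n$, which by \eqref{E:min} proves the theorem. All estimates are for $n\to\infty$ and are uniform in $X$ and in the indices. Fix a maximal pair $(i,j)$ and use the notation of Section \ref{S:even}.

\medskip
\noindent{\em Step 1. Approximating the relations.}
By Proposition \ref{P:coh}, \eqref{E:taylor}, and \eqref{E:adm}, there is $\mu'=\mu+O(\mu^2)$ which bounds from above every $|g_{kl}|$ with $k\neq l$, and also the sum of the three inner products in every signed triple. Put $K_{kl}=-g_{kl}/\mu'$ for $k\neq l$ and $K_{kk}=1$. Then for all $k,l,s$, not necessarily distinct,
\begin{equation}\label{E:tri}
|K_{ks}+K_{ls}|\leq1+K_{kl},\qquad|K_{ks}-K_{ls}|\leq1-K_{kl}.
\end{equation}
These are the triangle inequalities which define the metric polytope \cite{DL}. Equation \eqref{E:ker} becomes
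\begin{equation}\label{E:eig}
\sum_sK_{ks}v_s=\kappa v_k,\qquad\text{where}\quad\kappa=1+1/\mu'=m/2+O(1).
\end{equation}

We claim that
\begin{equation}\label{E:det}
|\det(v_k,v_l)|\leq1-K_{kl}^2+o(1)\qquad\text{for all }k,l.
\end{equation}
We may assume that $D=|\det(v_k,v_l)|>0$. Write $v_s=b_s(v_k+v_l)+b'_s(v_k-v_l)$. As in \eqref{E:box}, we have $|b_s|+|b'_s|\leq1/D$. By \eqref{E:tri} and \eqref{E:eig},
\[
\kappa\leq(1+K_{kl})\sum_s|b_s|\qquad\text{and}\qquad\kappa\leq(1-K_{kl})\sum_s|b'_s| .
\]
Hence $2\kappa/(1-K_{kl}^2)\leq m/D$, which proves \eqref{E:det}.

It follows that $K_{ij}=o(1)$, so $|K_{il}|+|K_{jl}|\leq1+o(1)$ by \eqref{E:tri}. It also follows that $|p_l|\leq1-K_{jl}^2+o(1)$ and $|q_l|\leq1-K_{il}^2+o(1)$. Therefore
\[
2\kappa=\sum_l(K_{il}p_l+K_{jl}q_l)\leq\sum_l\big(|K_{il}|+|K_{jl}|\big)\big(1-|K_{il}K_{jl}|\big)+o(n).
\]
Each of the $m$ terms on the right is at most $1+o(1)$, so all but $o(n)$ of them are $1+o(1)$. For such $l$, the pair $(|K_{il}|,|K_{jl}|)$ is within $o(1)$ of $(1,0)$ or $(0,1)$, and \eqref{E:tri} gives
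\[
K_{kl}=K_{ki}K_{il}+K_{kj}K_{jl}+o(1)\qquad\text{for every }k.
\]
Multiply by $(p_l,q_l)$ and sum over all $l$. The exceptional indices contribute $o(n)$, so \eqref{E:eig} yields
\begin{equation}\label{E:pq}
p_k=K_{ik}+o(1),\qquad q_k=K_{jk}+o(1)\qquad\text{for every }k.
\end{equation}

\medskip
\noindent{\em Step 2. Using the parity of $n$.}
In this step, sums are over the $n$ indices $l\neq i,j$. Put
\[
P_l=-\frac12\Big(\frac{\alpha_l}{\alpha_*}+\frac{\beta_l}{\beta_*}\Big),\qquad
Q_l=-\frac12\Big(\frac{\alpha_l}{\alpha_*}-\frac{\beta_l}{\beta_*}\Big).
\]
Then $|P_l|+|Q_l|\leq1$. By \eqref{E:four} and \eqref{E:harm},
\begin{equation}\label{E:bal}
\sum p_lP_l=\sum q_lQ_l=\frac12\Big(\frac1{\alpha_*}+\frac1{\beta_*}\Big)\geq\frac1\mu .
\end{equation}
The numbers $\alpha_*,\beta_*$ are smooth functions of $(g_{ij},\mu)$ near $(0,0)$, and they equal $\mu$ when $g_{ij}=0$. Since $g_{ij}=o(\mu)$, both are $(1+o(1))\mu$. Thus $P_l=K_{il}+o(1)$ and $Q_l=K_{jl}+o(1)$. By \eqref{E:pq}, there is $\vp=o(1)$ with $|p_l-P_l|\leq\vp$ and $|q_l-Q_l|\leq\vp$ for all $l$.

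Let $\sigma_l=1-p_lP_l-q_lQ_l\geq0$. By \eqref{E:asy} and \eqref{E:bal},
\begin{equation}\label{E:budget}
\sum\sigma_l\leq\tfrac12+o(1).
\end{equation}
Let $t_l=\min(|P_l|,|Q_l|)\leq1/2$. If $|P_l|\geq|Q_l|$, set $\chi_l=1$ and $\rho_l=q_lQ_l$. Otherwise, set $\chi_l=-1$ and $\rho_l=p_lP_l$. Then \eqref{E:bal} gives
\begin{equation}\label{E:par}
0=\sum(p_lP_l-q_lQ_l)=\sum\chi_l(1-\sigma_l-2\rho_l).
\end{equation}
As $n$ is odd, $|\sum\chi_l|\geq1$. Together with \eqref{E:budget}, this implies $\sum|\rho_l|\geq\frac14-o(1)$.

We have $|\rho_l|\leq t_l(t_l+\vp)$, and the other product is at most $(1-t_l)\min(1,1-t_l+\vp)$. Hence
\[
\sigma_l\geq t_l(1-t_l-\vp)\qquad\text{and}\qquad\sigma_l\geq2t_l(1-t_l)-\vp\geq t_l-\vp .
\]
Using the first bound when $t_l\leq\sqrt\vp$ and the second otherwise, we get $\sigma_l\geq(1-2\sqrt\vp)t_l$. Consequently $|\rho_l|\leq(t_l+o(1))\sigma_l$, and so
\[
\tfrac14-o(1)\leq\big(\max_lt_l+o(1)\big)\big(\tfrac12+o(1)\big).
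\]
Thus some index, which we relabel $0$, has $t_0=\frac12-o(1)$. Both $|P_0|$ and $|Q_0|$ are $\frac12+o(1)$, so $\sigma_0=\frac12+o(1)$ and the term $l=0$ in \eqref{E:par} is $o(1)$. By \eqref{E:budget}, we now have $\sum_{l\neq0}(\sigma_l+|\rho_l|)=o(1)$. Hence $\max(|P_l|,|Q_l|)=1-o(1)$ for every $l\neq0$, and \eqref{E:par} forces the integer $\sum_{l\neq0}\chi_l$ to vanish.

Let $I$ consist of $i$ and the indices $l\neq0$ with $\chi_l=1$. Let $J$ consist of $j$ and the indices $l\neq0$ with $\chi_l=-1$. Both sets have $d+1$ elements. Choose the signs of $x_i,x_j$ so that $K_{0i}$ and $K_{0j}$ are $-\frac12+o(1)$. Choose the remaining signs so that $K_{ik}=1-o(1)$ on $I$ and $K_{jl}=1-o(1)$ on $J$. By \eqref{E:tri}, every row of $K$ indexed by $I$ is entrywise within $o(1)$ of row $i$, and likewise for $J$. It follows that the Gram matrices of $X$ and $Z_n$ differ by $o(1/n)$ in every entry.

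\medskip
\noindent{\em Step 3. Removing the error.}
Write
\begin{align*}
g_{kk'}&=-r+\xi_{kk'}&&\text{for distinct $k,k'$ both in $I$ or both in $J$},\\
g_{kl}&=c^2+\eta_{kl}&&\text{for }k\in I,\ l\in J,\\
g_{0k}&=c+\zeta_k&&\text{for }k\in I\cup J,
\end{align*}
and set $\xi_{kk}=0$. All these errors are $o(1/n)$. Let $\av$ denote the average over the indices in question, and put
\[
E=\av|\xi|+\av|\eta|+c\av|\zeta| .
\]
Below, $o(E)$ denotes a quantity bounded in modulus by $\vp_nE$, where $\vp_n\to0$. Let $\xi_I,\xi_J,\bar\eta,\zeta_I,\zeta_J$ be the signed averages over $I\times I$, $J\times J$, $I\times J$, $I$, and $J$, respectively.

The matrix $G'=(g_{kl}-g_{0k}g_{0l})_{k,l\neq0}$ is the Gram matrix of the projections onto $x_0^\perp$, so it has rank at most $2d$. Let $\Pi$ be the orthogonal projection of $\R^{I\cup J}$ onto the span of $\one_I$ and $\one_J$. Then $G'=(1+r)(\mathrm{Id}-\Pi)+\Delta$, where $\Delta_{kl}$ is the appropriate entry of $\xi$ or $\eta$ minus $c(\zeta_k+\zeta_l)+\zeta_k\zeta_l$. The entries of $\Delta$ are $o(1/n)$ and have average modulus $O(E)$. Bounding the operator norm by the Hilbert--Schmidt norm gives $\|\Delta\|=o(1)$ and $\|\Delta\|^2=n\cdot o(E)$.

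The compression of $G'$ to the $2d$-dimensional space $\ker\Pi$ therefore has an inverse of norm $O(1)$. By the rank bound its Schur complement vanishes, so $\|\Pi\Delta\Pi\|=O(\|\Delta\|^2)$. Hence the average of $\Delta$ over each block is $o(E)$. That is,
\begin{equation}\label{E:rank}
\xi_I=2c\zeta_I+o(E),\qquad\xi_J=2c\zeta_J+o(E),\qquad\bar\eta=c(\zeta_I+\zeta_J)+o(E).
\end{equation}

The partial derivatives of $F$ are $-2+O(1/n)$ at points of size $O(1/n)$. Apply \eqref{E:adm} to $x_k,-x_{k'},x_l$ for distinct $k,k'\in I$ and $l\in J$, and compare with \eqref{E:active}. The mean value theorem and the symmetry in $k,k'$ give
\[
|\eta_{kl}-\eta_{k'l}|\leq\xi_{kk'}+O(1/n)\big(|\xi_{kk'}|+|\eta_{kl}|+|\eta_{k'l}|\big).
\]
This also holds for $k=k'$, and with $I$ and $J$ exchanged. In particular, the negative part of $\xi$ has average $o(E)$. Since $\av|\eta-\bar\eta|\leq\av|\eta_{kl}-\eta_{k'l'}|$, averaging yields
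\begin{equation}\label{E:c1}
\av|\xi|\leq\tfrac12(\xi_I+\xi_J)+o(E),\qquad\av|\eta-\bar\eta|\leq\xi_I+\xi_J+o(E).
\end{equation}
In the same way, the triple $x_0,x_k,x_l$ with $k\in I$ and $l\in J$ gives
\[
\zeta_k+\zeta_l+\eta_{kl}\leq O(1/n)\big(|\zeta_k|+|\zeta_l|+|\eta_{kl}|\big).
\]
So the positive part of $\zeta_k+\zeta_l$ has average $O(E)$ over $I\times J$, and
\begin{equation}\label{E:c2}
c\av(\zeta_k+\zeta_l)_+=o(E).
\end{equation}

By \eqref{E:rank} and \eqref{E:c2}, we have $\xi_I+\xi_J\leq o(E)$. Then \eqref{E:c1} gives $\av|\xi|=o(E)$. Returning to \eqref{E:rank}, we see that $c\zeta_I$, $c\zeta_J$, and $\bar\eta$ are all $o(E)$. Hence $\av|\eta|=o(E)$ by \eqref{E:c1}. Finally,
\[
c\av|\zeta_k+\zeta_l|=2c\av(\zeta_k+\zeta_l)_+-c(\zeta_I+\zeta_J)=o(E).
\]
Moving the average over $l$, or over $k$, inside the absolute value shows that $c\av|\zeta|=o(E)$. We have proved that $E=o(E)$. For large $n$ this forces $E=0$, so $X$ has the Gram matrix of $Z_n$.
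\end{proof}

\section{Optimal frames and stability}\label{S:stab}

Each individual frame does saturation recovery at its own critical level \cite[Theorem 2.2]{AFGJR}, and does so stably \cite{FH}. Our uniqueness results show that this fails once we optimize over frames.

\begin{cor}\label{C:none}
Let $n\geq12$ be even, or let $n$ be odd and sufficiently large.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some frame of $n+2$ unit vectors for $\R^n$ does $\lambda$-saturation recovery if and only if $\lambda>\lambda(n+2,n)$.
\item The least number of unit vectors needed for $\lambda$-saturation recovery in $\R^n$ is
\[
\begin{cases}
n+2&\text{if }\ \lambda(n+2,n)<\lambda<\sqrt{(n+1)/(2n)},\\
n+3&\text{if }\ \sqrt{(n+3)/(4n)}<\lambda\leq\lambda(n+2,n).
\end{cases}
\]
\end{enumerate}
\end{cor}

\begin{proof}
If $\lambda>\lambda(n+2,n)$, a small full spark perturbation of $Y_n$ or $Z_n$ does $\lambda$-saturation recovery. Suppose that $X$ does so for some $\lambda\leq\lambda(n+2,n)$. Then $\Lambda(X)\leq\lambda$, so we may assume that $X$ is $Y_n$ or $Z_n$. Take two vectors $x_k,x_{k'}$ from the same simplex and let
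\begin{equation}\label{E:bad}
x=\frac{x_k-x_{k'}}{\|x_k-x_{k'}\|}.
\end{equation}
Its coefficients at $k$ and $k'$ have modulus $\sqrt{(1-g_{kk'})/2}>2^{-1/2}$, and all its other coefficients are zero. As $\lambda\leq\sqrt{7/19}<\frac9{10}2^{-1/2}$, the vectors $x$ and $\frac9{10}x$ have the same saturated measurements. This contradiction proves (a).

Adding vectors to a frame preserves saturation recovery. The first case of (b) thus follows from (a) and the value of $\lambda(n+1,n)$ in \cite[Corollary 3.5]{AFGJR}. For the second case, there is a tight frame of $n+3$ unit vectors for $\R^n$ \cite{BeF}. Its frame bound is $(n+3)/n$, so it has $\Lambda^2\leq(n+3)/(4n)$. A small full spark perturbation completes the proof.
\end{proof}

We next determine how stability is lost near the threshold. Let $C_n(\lambda)$ be the infimum of the constants $C$ for which some frame of $n+2$ unit vectors for $\R^n$ does $C$-stable $\lambda$-saturation recovery. We use the following result of Freeman and Haider \cite[Theorem 1(ii)]{FH}. If a finite frame does $\lambda$-saturation recovery, and the unsaturated vectors have lower frame bound $A_0>0$ at every $x\in B_{\R^n}$, then the recovery is $\max(2A_0^{-1/2},\lambda^{-1})$-stable.

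\begin{thm}\label{T:stab}
Let $n\geq12$ be even and let $\lambda_0=\lambda(n+2,n)$. There are $a_n,b_n>0$ such that for all sufficiently small $\delta>0$,
\[
a_n/\delta\leq C_n(\lambda_0+\delta)\leq b_n/\delta .
\]
\end{thm}

\begin{proof}
In this proof $n$ is fixed, constants may depend on it, and $\mu=2/n$.

Suppose that $X$ does $C$-stable $(\lambda_0+\delta)$-saturation recovery, so that $\Lambda(X)\leq\lambda_0+\delta$. The Gram matrix of $Y_n$ is $(1+\mu)(\mathrm{Id}-\Pi)$, where $I,J$ index the two simplices and $\Pi$ projects onto the span of $\one_I,\one_J$. By compactness and Theorem \ref{T:even}, we may reorder $X$ and change signs so that its Gram matrix is $(1+\mu)(\mathrm{Id}-\Pi)+\Delta$, where $E=\max|\Delta_{kl}|$ tends to $0$ with $\delta$, uniformly in $X$. This matrix has rank $n=\dim\ker\Pi$. The Schur complement argument in Step 3 above shows that each block of $\Delta$ has average $O(E^2)$.

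By \eqref{E:F}, the gradient of $F$ at $(\mu,0,0)$ is $-2(1+\mu)^{-2}(1,1+\mu,1+\mu)$. Applying Proposition \ref{P:triple}(a) to $x_k,-x_{k'},x_l$ for distinct $k,k'\in I$ and $l\in J$ gives
\[
(1+\mu)|\Delta_{kl}-\Delta_{k'l}|\leq\Delta_{kk'}+O(\delta+E^2).
\]
The same holds with $I$ and $J$ exchanged. The entries in the diagonal blocks are thus at least $-O(\delta+E^2)$ and have average $O(E^2)$, so they are all $O(\delta+E^2)$. The entries in $I\times J$ then differ from one another by $O(\delta+E^2)$, so they too are $O(\delta+E^2)$. Hence $E=O(\delta)$.

Now define $x$ by \eqref{E:bad}. For small $\delta$, both $x$ and $\frac9{10}x$ are saturated at $k$ and $k'$, and their other coefficients are $O(\delta)$. Therefore $\frac1{10}\leq C\cdot O(\delta)$, which proves the lower bound.

For the upper bound, write $Y_n=(y_j)$. Any $n$ of these vectors have rank at least $n-1$, so their determinant has nonzero differential. By avoiding finitely many hyperplanes, we may choose $(w_j)$ so that every $n\times n$ determinant formed from $(y_j+\vp w_j)$ has nonzero derivative at $\vp=0$. Let $X_\vp$ be the normalization of this family. For small $\vp>0$, these determinants, and hence the least singular values of the $n$-element subfamilies of $X_\vp$, have modulus at least a constant multiple of $\vp$. Also $\Lambda(X_\vp)\leq\lambda_0+O(\vp)$. Taking $\vp$ to be a small constant multiple of $\delta$, the result of Freeman and Haider gives $C_n(\lambda_0+\delta)=O(1/\delta)$.
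\end{proof}

\section{Three extra measurements}\label{S:three}

One simplex gives the optimal packing for $m=n+1$, and two give it for $m=n+2$ with $n\geq12$ even. One might expect three orthogonal simplices of equal size to be optimal for $m=n+3$. These form a tight frame, so the next result rules this out in large dimensions. The construction adapts the block construction of Bukh and Cox \cite{BC}, with a different off-diagonal weight.

\begin{prop}\label{P:ico}
As $n\to\infty$,
\[
4\lambda(n+3,n)^2\leq1+\frac{12(\sqrt5-2)+o(1)}n,
\]
while every tight frame $X$ of $n+3$ unit vectors for $\R^n$ has $4\Lambda(X)^2\geq1+(3-o(1))/n$. Since $12(\sqrt5-2)<2.84$, no such tight frame minimizes $\Lambda$ when $n$ is large.
\end{prop}

\begin{proof}
The six diagonals of the icosahedron give a symmetric $6\times6$ matrix $S$ with zero diagonal, off-diagonal entries $\pm1$, and $S^2=5\,\mathrm{Id}$. The matrix $K=\mathrm{Id}+S/2$ has eigenvalues $1\pm\sqrt5/2$, each with multiplicity $3$. We claim that $z^TKz\geq0$ for all $z\in\mathbb Z^6$ with $\|z\|_1\leq4$. This is clear if $z$ has at most two nonzero entries. Otherwise $\|z\|_2^2\leq6$, so the integer $z^TKz$ is at least $6(1-\sqrt5/2)>-1$.

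Let $p=\lfloor(n+3)/6\rfloor$ and $t=(p(1+\sqrt5/2)-1)^{-1}$. With $\one\in\R^p$, the matrix $(1+t)\mathrm{Id}-tK\otimes\one\one^T$ is positive semidefinite, has unit diagonal, and has rank $6p-3$. Realize it as a Gram matrix in $\R^{6p-3}\subseteq\R^n$, and add an orthonormal basis of the orthogonal complement. By the claim, every signed sum of four of these $n+3$ vectors has squared norm at most $4(1+t)$. Hence $4\Lambda^2\leq1+t$, which is the first assertion.

Now let $X$ be tight and $m=n+3$. Its Gram matrix is $m/n$ times a projection of corank $3$, so $g_{kl}=\frac mn(\delta_{kl}-\frac3m\ip{u_k}{u_l})$ for some unit vectors $u_k\in\R^3$. By the pigeonhole principle, four of them, say $u_1,\dots,u_4$, are within $o(1)$ of one another. The vector $x=x_1+x_2-x_3-x_4$ then satisfies $\|x\|^2\leq4m/n$ and $|\ip{x}{x_k}|\geq\frac mn(1-o(1/n))$ for $1\leq k\leq4$. Normalizing $x$ proves the second assertion.
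\end{proof}

Our argument does not treat $n<12$, and we have not made the lower bound on $n$ in Theorem \ref{T:odd} explicit. We close with two questions.

\begin{prob}
Is $\lambda(n+2,n)^2=(n+2)/(3n+2)$ for $n=4,6,8,10$? For which odd $n$ does $Z_n$ minimize $\Lambda$?
\end{prob}

\begin{prob}
Does $n\big(4\lambda(n+3,n)^2-1\big)$ converge to $12(\sqrt5-2)$?
\end{prob}

\end{document}
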